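# One Unprioritized Conflict Can Make Preferred Repairing Intractable: A Classification of Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staworko and Chomicki showed that a total acyclic priority on conflicting tuples selects a single preferred repair, computable in polynomial time. We determine how much of this survives when $k$ conflicts are left unprioritized. We consider globally preferred repairs of an $n$-tuple relation, for every fixed set of functional dependencies. If the set is not *reducible*, which is a syntactic condition, then $k=1$ already makes repair checking coNP-complete. It also makes uniqueness of the preferred repair, and consistent answers to a ground atom, NP-complete. If the set is reducible, all globally preferred repairs can be listed in time $2^{O(k)}n^{O(1)}$. Depending on the set, repair checking is then polynomial, or takes time $2^{\Theta(\sqrt k)}$, or takes time $2^{\Theta(k)}$, up to polynomial factors. The last two lower bounds assume the Exponential Time Hypothesis.

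## 1 Introduction

A database that violates its integrity constraints usually has many repairs [1]. Staworko and Chomicki [9] let the user choose among them by means of a *priority*, which says for some conflicts which tuple should win. They define locally preferred repairs ($l$-repairs) and globally preferred repairs ($g$-repairs). Reasoning about either kind is intractable in general, but they prove two positive results:

- A total acyclic priority acts as a cleaning program. It has exactly one preferred repair, which is found in polynomial time.
- If no extension of the priority is cyclic, the two kinds of preferred repair coincide.

A real cleaning policy will often miss a few conflicts. We ask whether these two results degrade gradually with the number of missed conflicts.

**Example 1.1.** Consider $Room(Course,Hall,Time)$ with the dependency $Course\to Hall$ and the tuples
$$t_1=(DB,North,1),\quad t_2=(DB,East,2),\quad t_3=(DB,North,3),\quad t_4=(DB,South,4).$$
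All pairs except $\{t_1,t_3\}$ are in conflict. If the newer tuple always wins, the only preferred repair is $\{t_4\}$.

Now withdraw the preference between $t_1$ and $t_4$. The only $l$-repair is still $\{t_4\}$, but $\{t_1,t_3\}$ becomes a second $g$-repair. Replacing it would take $t_2$, to beat $t_1$, together with $t_4$, to beat $t_3$, and these two tuples cannot be kept together.

We call an unprioritized conflict *open* and write $k$ for the number of open conflicts. There are at most $2^k$ candidates for a $g$-repair, and they are easy to list, so one might expect small $k$ to be harmless. The difficulty lies in testing a single candidate.

We divide all sets of functional dependencies into five classes, I–V. Classes I–IV are the reducible sets. Our contributions, all in data complexity, are the following.

- **Neither positive result tolerates one exception in class V.** With $k=1$, and exactly one cyclic extension, $g$-repair checking is coNP-complete. It is NP-complete to decide whether the $g$-repair is unique, whether $l$- and $g$-repairs coincide, and whether a ground atom holds in every $g$-repair. Class V contains, for example, $\{A\to B,B\to C\}$.
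- **Class V is the only obstacle.** In classes I–IV, all $g$-repairs can be listed in time $2^{O(k)}n^{O(1)}$. In class III, repair checking takes only $2^{O(\sqrt k)}n^{O(1)}$.
- **The exponents are optimal** up to constant factors under the Exponential Time Hypothesis (ETH), for repair checking in classes III and IV, and for uniqueness and consistent answers in classes II–IV.

The dichotomy of Fagin, Kimelfeld and Kolaitis [3] says that $g$-repair checking is polynomial in classes I and II and coNP-complete otherwise. Our results split its hard side into three different behaviours.

## 2 Basic notions and definitions

### 2.1 Inconsistency and repairs

We fix one relation name $R$, with attribute set $U$ and infinite domains, and a set $F$ of functional dependencies (FDs). An instance $r$ has $n$ tuples.

A set $W\subseteq U$ is *closed* if every FD whose left side lies in $W$ also has its right side in $W$. The *closure* of $W$ is its least closed superset. Two tuples *conflict* if together they violate $F$. Equivalently, the set of attributes on which they agree is not closed. A set of tuples is *consistent* if it contains no conflict, and a *repair* is a maximal consistent subset of $r$.

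### 2.2 Priorities and preferred repairs

A *priority* is an acyclic relation $\prec$ on $r$ that relates only conflicting tuples. If $x\prec y$, then $y$ *dominates* $x$. A conflict is *open* if neither of its tuples dominates the other, and $k$ is the number of open conflicts. An *extension* of $\prec$ orients some of the open conflicts, and may be cyclic. We fix a linear order containing $\prec$ and use it to speak of *higher* and *lower* tuples.

The following definitions are from [9]. An *$l$-repair* is any output of this procedure: while tuples remain, choose one that no remaining tuple dominates, output it, and delete it and all tuples conflicting with it. A repair $X$ is a *$g$-repair* if there is no repair $X'\ne X$ such that every tuple of $X\setminus X'$ is dominated by a tuple of $X'\setminus X$.

We use three results of [9].

- **(S1)** Every $l$-repair is a $g$-repair.
- **(S2)** Checking whether a set is an $l$-repair is in PTIME.
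- **(S3)** If all extensions of $\prec$ are acyclic, then every $g$-repair is an $l$-repair.

Let $X$ be a repair. A set $Y\subseteq r\setminus X$ *displaces* the tuples of $X$ that conflict with some member of $Y$. It *covers* a set $P$ if each tuple of $P$ is dominated by a member of $Y$. An *improvement* of $X$ is a nonempty consistent set $Y\subseteq r\setminus X$ that covers the tuples it displaces.

**Fact 2.1.** *A repair is a $g$-repair if and only if it has no improvement.*

*Proof.* If $X'$ witnesses that $X$ is not a $g$-repair, then $X'\setminus X$ is an improvement. Conversely, given an improvement $Y$, any repair containing $Y$ and the undisplaced tuples of $X$ is such a witness. ∎

### 2.3 Decision problems

The input consists of $r$ and $\prec$.

- CHECK: is a given set $X$ a $g$-repair?
- UNIQUE: is there exactly one $g$-repair?
- EQUAL: is every $g$-repair an $l$-repair?
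- ANSWER$_\varphi$: is the fixed first-order sentence $\varphi$ true in every $g$-repair?

By Fact 2.1, CHECK is in coNP. ETH implies that 3SAT cannot be solved in time $2^{o(N)}$, where $N$ is the number of literal occurrences [6].

## 3 Basic properties

### 3.1 Few open conflicts give few candidates

Call a repair $X$ *stable* if every $y\in r\setminus X$ conflicts with some $x\in X$ that $y$ does not dominate. These are the Pareto-optimal repairs of [10]. Every $g$-repair is stable, since otherwise some singleton $\{y\}$ would be an improvement.

**Proposition 3.1.** *There are at most $2^k$ stable repairs, and they can be listed in time $2^kn^{O(1)}$.*

*Proof.* First, an instance without open conflicts has only one stable repair. Suppose $X\neq X'$ are both stable. Let $y$ be the highest tuple of their symmetric difference, say $y\in X\setminus X'$. Then $y$ conflicts with some $x\in X'$ that it does not dominate. Since $X$ is consistent, $x\notin X$, so $x$ is lower than $y$. Hence the conflict $\{x,y\}$ is open.

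Now choose one tuple from each open conflict, in all $2^k$ ways, and delete the chosen tuples. Each remaining instance $M$ has no open conflict, so by (S1) its only stable repair is its $l$-repair. A stable repair $X$ of $r$ is consistent, so it lies in some $M$, and it is stable in $M$. It therefore suffices to compute the $l$-repair of each $M$ and test it for stability in $r$. ∎

**Corollary 3.2.** *On inputs with $k=O(\log n)$, the problems UNIQUE, EQUAL and ANSWER$_\varphi$ are in NP.*

*Proof.* List the stable repairs and guess an improvement for each unwanted one. For UNIQUE, these are all but one computed $l$-repair. For EQUAL, they are those that are not $l$-repairs, recognized by (S2). For ANSWER$_\varphi$, they are those that falsify $\varphi$. ∎

### 3.2 Five classes of dependencies

A *trigger* is a minimal non-closed set of attributes. A set that contains no trigger is closed. In particular, every proper subset of a trigger is closed, and so is the intersection of two distinct triggers.

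We say that $F$ *admits a step* in two cases:

- *Single step:* $F$ has exactly one trigger $K$, with closure $Z$.
- *Double step:* $F$ has exactly two triggers $K_1,K_2$, and they have the same closure $Z$.

The *residue* of the step is the set of FDs over $U\setminus Z$ obtained by erasing the attributes of $Z$. A set $W\subseteq U\setminus Z$ is closed in the residue exactly when $W\cup Z$ is closed under $F$. Since $Z\neq\varnothing$, taking steps repeatedly must stop.

**Definition 3.3.** $F$ is *reducible* if this process stops at a set with no trigger. The classes are:

- **I:** reducible by no step or by one single step. Then $F$ is equivalent to one FD.
- **II:** reducible by one double step with $Z=U$. Then $F$ is equivalent to two keys.
- **III:** reducible by at least two steps, and no double step leaves any attribute.
- **IV:** reducible, and some double step leaves at least one attribute.
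- **V:** not reducible.

Every $F$ lies in exactly one class. For example, $\{A\to B,\ AC\to D\}$ is in class III. The set $\{A\to B,\ B\to A\}$ is in class II over $AB$ and in class IV over $ABC$.

### 3.3 Embeddings

An *embedding* of $F'$ in $F$, also called a fact-wise reduction [3, 8], is a polynomial-time injective map on tuples that preserves both conflict and non-conflict. It carries over priorities, the number $k$, and all the kinds of repair above. By renaming values afterwards, we can turn one designated tuple into any fixed tuple.

Table 1 lists five basic sets. The set $F_2$ is over $AB$ and the others are over $ABC$. Here $\Delta$ is the set of attributes on which two tuples *differ*.

| Name | FDs | Conflict exactly when | $T_A,\ T_B,\ T_C$ |
|---|---|---|---|
| $F_2$ | $A\to B,\ B\to A$ | $\Delta\in\{A,B\}$ | $K_1,\ K_2$ |
| $F_3$ | $\varnothing\to A,\ B\to C$ | $A\in\Delta$ or $\Delta=C$ | $K,\ Z,\ Z\cup L$ |
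| $F_4$ | $A\to B,\ B\to A$ | $\Delta\in\{A,B,AC,BC\}$ | $K_1,\ K_2,\ Z$ |
| $F_5$ | $AB\to C,\ C\to B$ | $\Delta\in\{B,C,AB\}$ | $Z_2,\ K_2,\ K_1$ |
| $F_5'$ | $AB\to C,\ AC\to B,\ BC\to A$ | $\Delta\in\{A,B,C\}$ | $K_1,\ K_2,\ K_3$ |

*Table 1: The basic sets. The last column is used in the next proof.*

**Lemma 3.4.** *$F_2$ embeds in every set of class II or IV, $F_3$ in every set of class III, and $F_4$ in every set of class IV. Every set of class V admits an embedding of $F_5$ or of $F_5'$.*

*Proof.* A residue embeds in $F$ by filling $Z$ with constants. So it suffices to embed into the set reached after any number of steps.

Suppose we are given a set $T_E\subsetneq U$ for each attribute $E$ of a basic set. Map a tuple $x$ to the tuple whose value on $G\in U$ encodes the list of values $x.E$ with $G\notin T_E$. If two tuples differ exactly on $\Delta\ne\varnothing$, their images agree exactly on
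$$T_\Delta=\bigcap_{E\in\Delta}T_E\neq U.$$
The map is therefore injective. It is an embedding if $T_\Delta$ is non-closed precisely for the $\Delta$ listed in Table 1. We check this for the sets in the last column.

*$F_2$ and $F_4$.* Take a double step, and for $F_4$ one with $Z\neq U$. If $\Delta$ contains exactly one of $A$ and $B$, then $T_\Delta$ is a trigger. If it contains both, $T_\Delta=K_1\cap K_2$ is closed. Finally, $T_C=Z$ is closed.

*$F_3$.* In class III the first step is single, and its residue has a trigger $L$. Then $Z\cup L$ is not closed, so it differs from $U$. If $A\in\Delta$, then $T_\Delta=K$. If $\Delta$ is $B$ or $BC$, then $T_\Delta=Z$.

*Class V.* The process stops at a set that has at least three triggers, or two triggers with different closures.

- Given three triggers $K_1,K_2,K_3$, use $F_5'$. For $|\Delta|\ge2$, the set $T_\Delta$ is a proper subset of a trigger.
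- Given two triggers with closures $Z_1\ne Z_2$, we may assume $K_1\not\subseteq Z_2$, and we use $F_5$. Then $T_B=T_{AB}=K_2$ and $T_C=K_1$ are non-closed, while $T_A=Z_2$ is closed. The sets $T_{AC}$, $T_{BC}$ and $T_{ABC}$ are proper subsets of $K_1$. ∎

## 4 Computational properties

Three of our reductions use a version of the problem of paths with forbidden pairs [4]. Given a 3-CNF formula $\psi$ with $N$ literal occurrences, build an acyclic digraph $D$ from a source $s$ to a sink $t$ by joining the following in series:

1. one arc, the *first arc*;
2. for each variable, two parallel lanes, *true* and *false*;
3. one arc, the *bridge*;
4. for each clause, one parallel lane for each of its literals.

A *lane* is a path with fresh inner nodes. Each literal occurrence contributes a *pair* of *marked* arcs. One lies on the variable lane that falsifies the literal, and the other lies on the occurrence's own clause lane. A lane with $c$ marked arcs has $2c+2$ arcs, the marked ones being in positions $2,4,\dots,2c$.

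Nodes before the bridge have *level* $\lambda(p)=1$, and nodes after it have level $2$. The digraph has size $O(N)$ and bounded degree, and it has the following property.

> $(\dagger)$ The first arc, the bridge and the marked arcs are pairwise node-disjoint and avoid $t$. Each of them is the only arc leaving its tail and the only arc entering its head.

An $s$–$t$ path is *good* if it does not contain both arcs of any pair. A good path chooses an assignment and a true literal in each clause, so one exists if and only if $\psi$ is satisfiable. We write $D^\circ$ for $D$ together with the *return arc* $t\to s$. Every cycle of $D^\circ$ consists of an $s$–$t$ path and the return arc.

### 4.1 A single open conflict

**Theorem 4.1.** *Let $F$ be in class V and let $\varphi$ be any ground atom over $R$.*

1. *On inputs with $k=1$, CHECK is coNP-complete, and UNIQUE, EQUAL and ANSWER$_\varphi$ are NP-complete. Hardness holds even for priorities with exactly one cyclic extension.*
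2. *If $\prec$ must be the restriction of a strict partial order to the conflicting pairs, then CHECK is in PTIME for $k\le1$ and coNP-complete for $k=2$.*

The core of the proof is the following construction.

**Lemma 4.2.** *For each of $F_5$ and $F_5'$, a formula $\psi$ from an NP-complete satisfiability problem can be transformed in polynomial time into a linearly ordered instance $r$ and a repair $X$ with these properties. The lowest tuple $u$ is in $X$, the highest tuple $v$ is not, and $u$ conflicts with $v$. If $\{u,v\}$ is left open and every other conflict is won by its higher tuple, then:*

- *(a) every tuple of $X$ is dominated, and every tuple outside $X\cup\{v\}$ is dominated by a tuple of $X$;*
- *(b) $X$ has an improvement if and only if $\psi$ is satisfiable;*
- *(c) besides $\{u,v\}$, exactly one conflict joins the two lowest tuples to the rest, and its higher tuple is in $X$.*

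*Proof for $F_5$.* Two distinct tuples conflict when they agree on $AB$, or when they agree on $C$ and differ on $B$.

We reduce from monotone 3SAT [5], in which the literals of clause $j$ all have the same sign $\sigma_j\in\{+,-\}$. We may assume that both signs occur. The instance consists of the twelve tiers in Table 2. There, $\sigma$ ranges over the signs, $j$ over the clauses and $i$ over the variables, and $\alpha,\beta,\gamma,\delta$ are fresh constants.

| Tier | Tuples in $X$ | Tier | Tuples outside $X$ |
|---|---|---|---|
| 1 | $u=(0,1,\alpha)$ | 2 | $(0,1,\beta)$ |
| 3 | $(0,2,\beta)$ | 4 | $(0,2,\gamma)$ |
| 5 | $(\sigma,3,\gamma)$ | 6 | $(\sigma,3,\sigma)$ |
| 7 | $(j,\sigma_j,\sigma_j)$ | 8 | $(j,\sigma_j,i)$, for $i$ occurring in clause $j$ |
| 9 | $(i,4,i)$ | 10 | $(i,4,\delta)$ |
| 11 | $(0,5,\delta)$ | 12 | $v=(0,5,\alpha)$ |

*Table 2: The instance for $F_5$.*

Order the tuples by tier, and arbitrarily within a tier. The conflicts are exactly the following:

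- a tuple of an odd tier and a tuple of the next tier with the same $AB$-value;
- a tuple of an even tier and a tuple of the next tier with the same $C$-value;
- two tuples of tier 8 with the same clause, or with the same variable and opposite signs;
- the pair $\{u,v\}$.

Thus $X$ is a repair, and (a) and (c) hold.

Let $Y$ be an improvement. A tuple in an even tier below 12 displaces a tuple in the next tier, whose dominators lie one tier higher still. Hence $v\in Y$, and $v$ displaces $u$. Covering the displaced tuples now forces into $Y$, in turn, tier 2, tier 4 and both tuples of tier 6. These displace all of tier 7, so $Y$ contains some $(j,\sigma_j,i)$ for every clause $j$. As $Y$ is consistent, no variable is chosen with both signs. So $\psi$ is satisfiable.

Conversely, take a satisfying assignment. Let $Y$ consist of tiers 2, 4, 6, 10 and 12, together with the tier 8 tuple of one true literal per clause. Then $Y$ is consistent and covers all of $X$.

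*Proof for $F_5'$.* Two tuples conflict when they differ in exactly one attribute. We reduce from 3SAT, using $D^\circ$.

Give each node $p$ a *row* $\rho(p)$ and a *column* $\kappa(p)$. These are all distinct, with three exceptions:

- $\rho(p)=\rho(p')$ and $\kappa(q)=\kappa(q')$ for every pair of marked arcs $p\to q$ and $p'\to q'$;
- $\rho(p)=\rho(q)$ for the bridge $p\to q$;
- $\rho(t)=\rho(s)$.

By $(\dagger)$, no node takes part in two of these equalities. The instance has one tuple for each node and one for each arc of $D^\circ$:
$$x_p=(\rho(p),\kappa(p),\lambda(p)),\qquad y_{pq}=(\rho(p),\kappa(q),\lambda(p)).$$

We determine the conflicts, calling the third value of a tuple its level. Among tuples of one level, equal rows come from the same node, and so do equal columns. So two tuples of one level conflict exactly when they are a node and an incident arc, or two arcs with a common tail or a common head.

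Tuples of different levels conflict exactly when they share both row and column. Only three kinds of column occur on both levels.

- The column $\kappa(q)=\kappa(q')$ of a pair contains $x_q,y_{pq}$ on one level and $x_{q'},y_{p'q'}$ on the other. Only $y_{pq}$ and $y_{p'q'}$ share a row.
- The column of the head $q$ of the bridge contains only $y_{pq}$ and $x_q$, which share a row.
- The column of $s$ contains only $y_{ts}$ and $x_s$, which share a row.

In summary, $y_{pq}$ conflicts with $x_p$ and $x_q$. Two arc tuples conflict when their arcs share a tail, share a head, or form a pair. There are no other conflicts. Hence $X=\{x_p: p\text{ a node}\}$ is a repair.

List the nodes in a topological order of $D$, and place the tuples $y_{pq}$ immediately after $x_p$. Then $u=x_s$ and $v=y_{ts}$. The dominators of $x_p$ are exactly the tuples of the arcs leaving $p$. Also $y_{pq}\prec x_q$ for every arc other than the return arc. This gives (a), and (c) follows from $(\dagger)$ for the first arc.

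An improvement is therefore a nonempty, conflict-free set of arcs in which the head of each arc is the tail of another. Such a set contains a cycle of $D^\circ$, and hence a good path. Conversely, a good path together with the return arc is an improvement. This proves (b). ∎

*Proof of Theorem 4.1.* Membership in coNP and NP follows from Fact 2.1 and Corollary 3.2. By Lemma 3.4, it suffices to prove hardness using the instances of Lemma 4.2.

*Part 1.* By (a), $X$ is stable and $v$ is the only undominated tuple. Every $l$-repair therefore contains $v$, so $X$ is not an $l$-repair. By Proposition 3.1 there are at most two stable repairs. Hence there is exactly one $l$-repair $X_0$, and the stable repairs are $X_0$ and $X$.

By (S1) and (b), the set of $g$-repairs is $\{X_0\}$ if $\psi$ is satisfiable, and $\{X_0,X\}$ otherwise. This proves all four hardness claims, with $R(v)$ as the query.

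Following dominators upward from $u$ leads to $v$. So the extension by $v\prec u$ is cyclic, while the extension by $u\prec v$ is not.

*Part 2.* Suppose $\prec$ comes from a partial order and $k\le1$. The two tuples of an open conflict are incomparable, so both of its orientations are acyclic. By (S1)–(S3), CHECK is in PTIME.

For $k=2$, cut the linear order of Lemma 4.2 into two mutually incomparable chains, one of which consists of the two lowest tuples. By (c), this opens exactly one more conflict and removes no relationship $x\prec y$ with $x\in X$. The improvements of $X$ are therefore unchanged. ∎

### 4.2 Algorithms for reducible dependencies

**Theorem 4.3.** *If $F$ is reducible, then all $g$-repairs can be listed in time $2^{O(k)}n^{O(1)}$. Hence CHECK, UNIQUE, EQUAL and ANSWER$_\varphi$, for every fixed first-order sentence $\varphi$, are decidable within this bound. If $F$ is in class III, then CHECK is decidable in time $2^{O(\sqrt k)}n^{O(1)}$.*

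Suppose $F$ admits a step, and put $K_1=K_2=K$ if the step is single. A *block* is a class of tuples of $r$ that agree on $Z$. Regard each block as an edge of a bipartite multigraph, joining its $K_1$-value on the left to its $K_2$-value on the right.

Tuples from different blocks do not agree on all of $Z$. They therefore conflict exactly when they agree on $K_1$ or on $K_2$, that is, when their blocks share a vertex. Within a block, conflicts are governed by the residue.

Fix a repair $X$, and call a block *occupied* if it meets $X$. The occupied blocks form a matching, and $X\cap b$ is a repair of each occupied block $b$. An improvement is *outer* if it meets no occupied block.

**Lemma 4.4.** *$X$ has an improvement if and only if it has an outer improvement, or $X\cap b$ has an improvement within some occupied block $b$.*

*Proof.* An improvement within an occupied block $b$ displaces nothing outside $b$, so it is an improvement of $X$. Conversely, suppose an improvement $Y$ meets an occupied block $b$. Then neither $X$ nor $Y$ meets any other block that shares a vertex with $b$. So the tuples displaced by $Y\cap b$ lie in $b$, and so do their dominators in $Y$. Thus $Y\cap b$ improves $X\cap b$. ∎

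It remains to detect outer improvements. We treat the two kinds of step separately.

**Lemma 4.5.** *For a single step, the existence of an outer improvement is decidable in time $2^{O(\sqrt k)}n^{O(1)}$.*

*Proof.* Conflicts arise only between tuples with the same $K$-value, and each $K$-value has exactly one occupied block. So an outer improvement exists exactly when there are an occupied block $b$ and another block $Q$ with the same $K$-value such that some consistent $Y\subseteq Q$ covers $P=X\cap b$. Fix $P$ and $Q$. Every tuple of $P$ conflicts with every tuple of $Q$.

Let $d(y)$ be the number of open conflicts between $y\in Q$ and $P$. Number the tuples with $d(y)\geq1$ in order of nonincreasing $d$. Since $\sum_y d(y)\le k$, there are at most $k$ of them, and the tuple numbered $j$ has $d(y)\le k/j$.

Suppose a consistent $Y\subseteq Q$ covers $P$. Put $P_0=P$. While $P_{i-1}\ne\varnothing$, choose $y_i\in Y$ dominating the highest tuple of $P_{i-1}$, and let $P_i$ consist of the tuples of $P_{i-1}$ that $y_i$ does not dominate. This stops with $P_m=\varnothing$, and the distinct tuples $y_1,\dots,y_m$ already cover $P$.

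The tuple $y_i$ is higher than all of $P_{i-1}$, so its conflicts with $P_i$ are open. Hence
$$d(y_i)\ge|P_i|\ge m-i.$$
Let $T\subseteq\{1,\dots,k\}$ be the set of numbers of $y_1,\dots,y_{m-1}$. If the number of $y_i$ is at least $j$, then $1\le m-i\le k/j$. Consequently
$$|T\cap[j,\infty)|\le k/j\qquad\text{for all } j\ge1. \tag{1}$$

We count the sets satisfying (1). Assume $k\ge1$ and put $q=\lceil\sqrt k\rceil$. There are at most $2^q$ choices for $T\cap[1,q)$. For $a\ge0$, the interval $[2^aq,2^{a+1}q)$ contains $2^aq$ integers, of which at most $q/2^a$ belong to $T$.

For $0<\varepsilon\le1$, a set of size $M$ has at most $\varepsilon^{-h}(1+\varepsilon)^M$ subsets of size at most $h$. Taking $\varepsilon=4^{-a}$ for the $a$-th interval bounds the number of sets $T$ by
$$2^q\prod_{a\ge0}4^{aq/2^a}e^{q/2^a}=(32e^2)^q<2^{8q}.$$

Condition (1) is inherited by subsets, so backtracking lists these sets in polynomial time each. For each $T$ and each candidate $y_m\in Q$, test consistency and covering directly. ∎

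**Lemma 4.6.** *For a double step, the existence of an outer improvement is decidable in time $2^{O(k)}n^{O(1)}$.*

*Proof.* Call a tuple *special* if it belongs to an open conflict. A *piece* is a nonempty consistent subset of an unoccupied block that contains at most one non-special tuple. There are at most $4^k(n+1)$ pieces.

Given an outer improvement, keep in each block only the special tuples and the highest non-special one. The displaced tuples stay the same. Suppose a discarded tuple dominated $x\in X$. The retained non-special tuple of its block also conflicts with $x$, is higher than $x$, and lies in no open conflict. So it dominates $x$ too. We may thus assume that an outer improvement meets each block in a piece or not at all.

Build a directed multigraph $\Gamma$ whose nodes are the occupied blocks and an extra node $\bot$. Each piece is an arc, from the occupied block at its left vertex to the occupied block at its right vertex. Where there is no such block, we use $\bot$. For each occupied block $b$, also add arcs $\bot\to b$ and $b\to\bot$, both carrying the empty set.

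A closed walk is *valid* if, at every visit to a block $b$, the entering and leaving arcs together cover $X\cap b$. Visits to $\bot$ impose no condition. We allow loops as simple cycles.

*An outer improvement exists if and only if $\Gamma$ has a valid simple cycle.* A valid simple cycle contains a piece, since empty arcs cover nothing. Its pieces have distinct tails and distinct heads, and hence distinct left vertices and distinct right vertices. Their union is therefore consistent. It displaces only tuples of blocks on the cycle, and it covers them.

Conversely, among the pieces of an outer improvement, at most one enters and at most one leaves any occupied block. Start at one piece and follow the pieces in both directions without passing through $\bot$. This yields a cycle or a maximal path. In the latter case, join each end that is a block to $\bot$ by an empty arc. The result is a simple cycle. It is valid because every tuple of the improvement that conflicts with $X\cap b$ lies in the piece entering or leaving $b$.

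*Only a few nodes need to be remembered.* Call an occupied block $b$ *special* if $X\cap b$ contains a special tuple. There are at most $k$ special blocks. At any other block $b$, a tuple of an incident arc that dominates the highest tuple of $X\cap b$ dominates all of $X\cap b$. So a visit to $b$ is valid exactly when one of its two arcs covers $X\cap b$ alone.

Suppose a valid closed walk visits a non-special block, or $\bot$, twice. Let the entering and leaving arcs at these visits be $(P,P')$ and $(Q,Q')$. Cutting there gives two shorter closed walks, whose new visits are $(P,Q')$ and $(Q,P')$. One of $P,P'$ suffices alone, so one of the two walks is valid.

It follows that a valid simple cycle exists if and only if some valid closed walk visits each special block at most once. We find such a walk by graph search. A state records the first arc, the current arc and the set of special blocks visited, so there are $2^{O(k)}n^{O(1)}$ states. ∎

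*Proof of Theorem 4.3.* To solve CHECK, first verify that $X$ is a repair, and then apply Lemma 4.4 recursively. When no trigger remains, there are no conflicts and no improvement. The recursion has depth at most $|U|$, and the blocks at each depth are disjoint. So there are $O(n)$ calls, each on an instance with at most $k$ open conflicts. Lemmas 4.5 and 4.6 give the bound $2^{O(k)}n^{O(1)}$.

In class III, a double step can occur only at the end, on a set equivalent to two keys. For two keys, CHECK is in PTIME [3]. All other steps are handled by Lemma 4.5, which gives the bound $2^{O(\sqrt k)}n^{O(1)}$.

To list the $g$-repairs, apply CHECK to each candidate from Proposition 3.1. ∎

### 4.3 Optimality of the exponents

**Theorem 4.7.** *Assume ETH, and let $\varphi$ be any ground atom over $R$.*

1. *In class III, CHECK cannot be solved in time $2^{o(\sqrt k)}n^{O(1)}$.*
2. *In class IV, CHECK cannot be solved in time $2^{o(k)}n^{O(1)}$.*
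3. *In classes II, III and IV, neither UNIQUE nor ANSWER$_\varphi$ can be solved in time $2^{o(k)}n^{O(1)}$.*

*Proof.* By Lemma 3.4, it suffices to treat the basic sets. We reduce from a 3-CNF formula $\psi$ with $N$ literal occurrences. Each instance has $O(N)$ tuples. We obtain $k=O(N^2)$ in part 1 and $k=O(N)$ in the other parts.

*Part 1, for $F_3$.* Let $X$ contain $(0,j,0)$ for each clause $j$. Add $(1,i,c)$ for each variable $i$ and truth value $c$. Put $(0,j,0)\prec(1,i,c)$ if setting $i$ to $c$ satisfies clause $j$. Then $X$ is a repair, and its improvements are the partial assignments that satisfy every clause.

*Part 2, for $F_4$.* Two tuples conflict when they agree on exactly one of $A$ and $B$.

Give each node $p$ of $D$ a name $\hat p$. The two tails of a pair of marked arcs share a name, and all other names are distinct. By $(\dagger)$, no arc of $D^\circ$ joins equally named nodes, and distinct arcs have distinct ordered pairs of names.

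Let $X$ contain $(\hat p,\hat p,1)$ and $(\hat p,\hat p,2)$ for every name. For each arc of $D^\circ$, add $y_{pq}=(\hat p,\hat q,0)$ and put
$$(\hat p,\hat p,\lambda(p))\prec y_{pq},\qquad(\hat q,\hat q,3-\lambda(q))\prec y_{pq}.$$
Then $X$ is a repair and $\prec$ is acyclic. Each name occurs in a bounded number of tuples, so $k=O(N)$.

Suppose an improvement contains $y_{pq}$. It then displaces $(\hat q,\hat q,\lambda(q))$. The dominators of this tuple are the arcs leaving $q$ and the arcs entering the other node named $\hat q$, if there is one. The latter conflict with $y_{pq}$, so the improvement contains an arc leaving $q$. It therefore contains a cycle of $D^\circ$. The two arcs of a pair conflict, so this cycle gives a good path.

Conversely, the nodes of a good path have distinct names, by $(\dagger)$. Its arcs and the return arc therefore form a consistent set. At each node of the path, the entering and leaving arcs cover the two tuples of $X$ with that name. So they form an improvement.

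*Part 3, for $F_3$.* Take $(0,i,c)$ for each variable $i$ and truth value $c$, and $z_j=(j,0,0)$ for the clauses $j=1,\dots,m$. Put $z_j\prec z_{j'}$ for $j<j'$. Put $(0,i,c)\prec z_j$ unless setting $i$ to $c$ satisfies clause $j$. Then $k\le2N$.

The repairs are the singletons $\{z_j\}$ and the total assignments. Among the singletons, only $\{z_m\}$ is a $g$-repair. An assignment has an improvement exactly when some $z_j$ covers it, that is, when it falsifies a clause. So UNIQUE and ANSWER$_{R(z_m)}$ each hold exactly when $\psi$ is unsatisfiable.

*Part 3, for $F_2$.* Distinct tuples conflict when they share their $A$-value or their $B$-value. Add to $D$ a new node $*$ with arcs $*\to s$ and $t\to *$. The tuples are:

- $x_p=(p,p)$ for each node $p\ne *$;
- $y_{pq}=(p,q)$ for each arc;
- $w=(t,s)$;
- a *guard* $f=(p,q')$ for each pair of marked arcs $p\to q$ and $p'\to q'$, where $\lambda(p)=1$.

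The priority consists of
$$y_{pq}\prec x_q\ \ (q\ne *),\qquad y_{t*}\prec w,\qquad x_s\prec w\prec x_t,$$
and, for each guard as above,
$$y_{pq}\prec f,\qquad y_{p'q'}\prec f,\qquad f\prec x_p.$$
It is acyclic, as shown by the order: arc tuples, guards, $x_s$, $w$, the remaining $x_p$. Each value occurs in a bounded number of tuples, so $k=O(N)$.

The repair $X_0=\{x_p:p\neq *\}$ is a $g$-repair. Its only dominated tuple is $x_s$, whose dominator $w$ displaces the undominated tuple $x_t$. We show that another $g$-repair exists if and only if $D$ has a good path.

Let $X\ne X_0$ be a $g$-repair, and hence stable. Suppose $X$ contains a guard $(p,q')$. The tuple $x_p$ dominates this guard and, by $(\dagger)$, every other tuple with $B$-value $p$. So $x_p$ violates stability. Similarly, if $w\in X$, then $x_t$ violates stability. Thus $X$ contains no guard and omits $w$, so it contains an arc tuple.

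If $y_{pq}\in X$ and $q\ne *$, stability applied to $x_q$ gives an arc leaving $q$ in $X$. Following these arcs, we find $y_{t*}\in X$. Stability applied to $w$ then gives $y_{*s}\in X$. Following arcs again, $X$ contains an $s$–$t$ path. This path is good, because the guard of a pair contained in it would violate stability. Note also that $x_t\notin X$.

Conversely, take a good path. Let $X$ consist of its arc tuples, $y_{*s}$, $y_{t*}$, and $x_p$ for each node $p$ of $D$ off the path. Every value occurs exactly once in each attribute of $X$, so $X$ is a repair. Suppose $Y$ improves it.

The tuples $x_p$ off the path are undominated, so $Y$ uses only $*$ and nodes of the path as values. By $(\dagger)$ and goodness, $Y$ contains no guard. Nor does it contain $w$, since $w$ displaces $y_{*s}$, whose only dominator $x_s$ conflicts with $w$.

Let $y_{pq}$ be the last displaced tuple along $*,s,\dots,t,*$. Its dominator in $Y$ can only be $x_q$, with $q\ne *$. But $x_q$ displaces the next arc as well, a contradiction. So $X$ is a $g$-repair.

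Hence UNIQUE and ANSWER$_{R(x_t)}$ each hold exactly when $\psi$ is unsatisfiable. ∎

## 5 Related work

The framework and the two positive results examined here are due to Staworko and Chomicki [9]. Staworko, Chomicki and Marcinkowski [10] extend the framework to denial constraints. They show that ANSWER$_\varphi$ is in PTIME for one FD and ground quantifier-free $\varphi$. Bienvenu and Bourgaux [2] study the corresponding problems for knowledge bases. We know of no earlier analysis in terms of the number of open conflicts.

The closest result is the dichotomy of Fagin, Kimelfeld and Kolaitis [3]: CHECK is in PTIME if $F$ is equivalent to one FD or to two keys, and is coNP-complete otherwise. It places no bound on the number of open conflicts. Theorem 4.1 strengthens its lower bound to $k=1$ throughout class V, and Theorem 4.3 shows that no other class allows this unless P = NP. Viewing improvements as alternating cycles, as in Lemma 4.6, goes back to their algorithm for two keys. The reduction in Theorem 4.7(1) is the usual encoding of clauses dominated by literals, as in [9]; the matching algorithm is what is new there.

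Kimelfeld, Livshits and Peterfreund [7] study UNIQUE under the name $g$-categoricity. They prove that it is in PTIME for one FD, $\Pi_2^p$-complete for $F_3$, and in PTIME for transitive priorities. The last result explains why part 2 of Theorem 4.1 concerns only CHECK.

Our steps regroup the three simplifications of Livshits, Kimelfeld and Roy [8]: common left side, consensus, and marriage. Their subject is the computation of a largest consistent subset, without priorities. The use of minimal left sides to build embeddings also comes from their work, and $F_5$ and $F_5'$ are two of their four hard sets. Their problem is thus hard in class V, while their recursion with weighted matchings solves it in classes I–IV. So, unless P = NP, the FD sets that tolerate a few open conflicts are exactly those for which a largest repair can be found in polynomial time.

## 6 Conclusions and future work

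Table 3 summarizes the results. Polynomial factors are omitted, and the lower bounds in the $\Theta$ entries assume ETH. The PTIME entries are from [3, 7, 10], and the one for ANSWER is for ground quantifier-free queries. All other upper bounds for ANSWER hold for every fixed first-order sentence, and all lower bounds hold for one ground atom.

| Class | CHECK | UNIQUE and ANSWER |
|---|---|---|
| I (one FD) | PTIME | PTIME |
| II (two keys) | PTIME | $2^{\Theta(k)}$ |
| III | $2^{\Theta(\sqrt k)}$ | $2^{\Theta(k)}$ |
| IV | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ |
| V | coNP-complete for $k=1$ | NP-complete for $k=1$ |

*Table 3: Complexity of $g$-repairs with $k$ open conflicts.*

For reducible dependencies, cleaning with $g$-repairs remains polynomial when $O(\log n)$ conflicts are open. For all other dependencies, unless P = NP, totality cannot be relaxed by even one conflict. By contrast, Proposition 3.1 and (S2) list all $l$-repairs in time $2^kn^{O(1)}$ for every $F$.

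Two questions remain. We have not determined the best constants in the exponents. We also do not know what replaces the five classes for denial constraints, where a conflict may involve more than two tuples.

## References

[1] M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.

[2] M. Bienvenu, C. Bourgaux. Querying and repairing inconsistent prioritized knowledge bases: complexity analysis and links with abstract argumentation. *KR*, 2020. arXiv:2003.05746.

[3] R. Fagin, B. Kimelfeld, P. G. Kolaitis. Dichotomies in the complexity of preferred repairs. *PODS*, 2015.

[4] H. N. Gabow, S. N. Maheshwari, L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2(3), 1976.

[5] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979. Problem LO2.

[6] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

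[7] B. Kimelfeld, E. Livshits, L. Peterfreund. Unambiguous prioritized repairing of databases. arXiv:1603.01820, 2016. See also their Counting and enumerating preferred database repairs, *Theoretical Computer Science*, 2020.

[8] E. Livshits, B. Kimelfeld, S. Roy. Computing optimal repairs for functional dependencies. *PODS*, 2018. arXiv:1712.07705.

[9] S. Staworko, J. Chomicki. Priority-based conflict resolution in inconsistent relational databases. arXiv:cs/0506063, 2005.

[10] S. Staworko, J. Chomicki, J. Marcinkowski. Prioritized repairing and consistent query answering in relational databases. *Annals of Mathematics and Artificial Intelligence* 64(2–3):209–246, 2012.
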